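\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\codim}{codim}
\begin{document}
\setlist{noitemsep}
\title{On the Frank--Wolfe Property of Quadratically Constrained Quadratic Programs in Hilbert Spaces: A Complete Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We determine all tuples of operators $(T_0;T_1,\dots,T_m)$ on a real Hilbert space for which the Frank--Wolfe theorem is true. This means that an objective with Hessian $T_0$ attains every finite infimum under quadratic constraints with Hessians $T_1,\dots,T_m$, whatever the linear terms, linear variables and generalized polyhedral constraints may be. Neither convexity nor compactness is assumed, and $m$ is arbitrary. Two conditions are together necessary and sufficient. Every Hessian of the Lagrangian must be Legendre or have finite positive index, and the gradients of certain forms must point the same way at their common zeros. The second condition is new in finite dimensions too. Apart from a two-dimensional exception, it leaves exactly four explicit classes of problems.
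\end{quote}

\section{Introduction}

The first thing one wants to know about a quadratic programming (QP) problem with a finite optimal value is whether it has a solution. Frank and Wolfe \cite{FW} proved in 1956 that it does if the feasible set is a polyhedron in $\R^n$. With quadratic constraints the conclusion remains true when all the functions are convex \cite{Terlaky,LZ}. Luo and Zhang \cite{LZ} proved it for an arbitrary objective when a single constraint is nonlinear and that constraint is convex. Two convex quadratic constraints can already destroy it \cite{LZ,BK}. Bertsekas and Tseng \cite{BT} gave sufficient conditions in terms of asymptotic directions. Feasible sets on which every quadratic objective behaves well are studied in \cite{MNS,DS}, and Lee, Li and Pham \cite{LLP} recently extended the Luo--Zhang theorem to one convex polynomial constraint. For one nonconvex constraint without further linear inequalities, attainment has been analysed through pencils \cite{HLS,GMM}. In Hilbert spaces, Bonnans and Shapiro \cite[Theorem 3.128]{BS} treated Legendre forms on generalized polyhedra. Dong and Tam \cite{DT,DTconvex} admitted finitely many convex quadratic constraints, assuming a Legendre objective or operators of finite rank. For nonconvex objectives and several constraints they also needed a hypothesis on the linear terms, their Condition (A), and they asked whether it can be dropped when only one constraint is nonlinear.

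In the theorems of Frank--Wolfe, Terlaky, Luo--Zhang and Bonnans--Shapiro just quoted, the hypotheses concern only the Hessians. Our aim is to find all theorems of this kind. Let $T_0$ be the Hessian of the objective and $T_1,\dots,T_m$ those of the constraints, and call $\sum_i\lambda_iT_i$ a \emph{Lagrangian Hessian} if $\lambda\geqslant0$ and $\lambda_0>0$. Theorem \ref{main} says that finite infima are attained for all choices of the linear data if and only if both of the following hold:

1) every Lagrangian Hessian is Legendre or has finite positive index;

2) if $R$ is a Lagrangian Hessian, $A$ is a nonnegative combination of $T_0,\dots,T_m$, and $\langle v,Rv\rangle=\langle v,Av\rangle=0$, then $Av$ is a nonnegative multiple of $Rv$.

Dong and Tam exhibit two mechanisms of non-attainment. One is a positive operator whose spectrum accumulates at zero. The other is a three-variable problem, taken from \cite{BK}, in which the minimizing points escape along a hyperbola. Condition 1) excludes the first mechanism and condition 2) the second, and the theorem shows that there is no third.

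Theorem \ref{list} turns 2) into an explicit list. Besides the convex and the one-constraint programs, the list contains programs with any number of concave constraints and two families of pencils, in which indefinite and equality constraints are allowed. Even for convex constraints a new class appears: two unrelated constraint Hessians do no harm if the Hessian of the objective is their difference. The question of Dong and Tam has a positive answer as a special case. To our knowledge no necessary and sufficient condition of this generality was known, even in $\R^n$. Results with hypotheses on the linear terms are of a different nature and are not subsumed. For an individual problem, deciding attainment is NP-hard \cite{AZ}.

We borrow from \cite{BS,DT} the use of the Legendre property to produce a nonzero asymptotic direction. Shortening a regularized minimizer along such a direction is a classical device; see \cite{LZ,BT,DT}. Lemma \ref{structure} uses an argument familiar from the theory of locally linearly dependent operators \cite{BrS}, and Lemma \ref{concave} rests on the linearization used in reverse convex programming \cite{HJ}. The main new steps are to extract from the multiplier rule a combination of the active functions that is constant along the asymptotic direction, and to remove the forms that are not weakly lower semicontinuous.

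Section 2 collects the tools. Section 3 contains the characterization, its proof and its consequences.

\section{Preliminaries}

Throughout, $\cH$ is a real Hilbert space of finite or infinite dimension. An \emph{operator} is a bounded self-adjoint linear operator, and we write $A[x]=\langle x,Ax\rangle$. A \emph{quadratic function} has the form $h(x)=\frac12A[x]+\langle c,x\rangle+\alpha$, and $A$ is its \emph{Hessian}. The restriction of $h$ to a closed affine subspace $x_0+V$ is a quadratic function on $V$, whose Hessian is the \emph{compression} $\pi_VA|_V$. A closed subspace of finite codimension is called \emph{cofinite}. A \emph{generalized polyhedron} \cite{BS} is the intersection of a closed affine subspace with finitely many closed half-spaces. Affine functions are continuous, and weak lower semicontinuity is meant sequentially.

\begin{definition}
An operator $A$ is \emph{Legendre} if $A[\cdot]$ is weakly lower semicontinuous and if $x_n\rightharpoonup x$ and $A[x_n]\to A[x]$ together imply $x_n\to x$. It has \emph{finite positive index} if $A[\cdot]\leqslant0$ on some cofinite subspace.
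\end{definition}

We use the following standard facts; see \cite{Hestenes} and \cite[Section 3.3]{BS}.
\begin{itemize}
\item[(F1)] $A$ is Legendre if and only if $A[x]\geqslant\delta\|x\|^2$ on a cofinite subspace for some $\delta>0$. The Legendre operators form an open convex cone, which is stable under adding compact or positive semidefinite operators. For Legendre $A$, the largest dimension $\nu(A)$ of a subspace on which $A[\cdot]\leqslant0$ is finite.
\item[(F2)] $A[\cdot]$ is weakly lower semicontinuous if and only if the negative part of $A$ is compact. So a norm limit of Legendre operators has a weakly lower semicontinuous form, and it is compact if it has finite positive index.
\item[(F3)] Both properties in the definition pass to compressions. If $\dim\cH<\infty$, every operator has both. If $\dim\cH=\infty$, none has both.
\item[(F4)] If $R$ is indefinite, the vectors $v$ with $R[v]=0$ and $Rv\ne0$ span $\cH$, and an operator whose form vanishes at all zeros of $R[\cdot]$ is a multiple of $R$.
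\end{itemize}
For (F4), note that whenever $R[x]>0>R[y]$, the plane through $x$ and $y$ is spanned by two such vectors $v$. On this plane a form vanishing at both of them is a multiple of $R[\cdot]$.

\begin{example}
A diagonal operator on $\ell^2$ with entries $a_n$ is Legendre if and only if $\liminf a_n>0$. It has finite positive index if and only if $a_n\leqslant0$ for all large $n$. For $a_n=1/n$ it has neither property.
\end{example}

Two classical theorems will be needed.

\begin{theorem}[Fritz John rule; see \cite{IT}]\label{FJ}
Let $\bar y$ be a local minimizer of $G_0$ subject to finitely many constraints $G_k\leqslant0$ and $e_j=0$, all the functions being $C^1$ on a Hilbert space. Then
\[\theta\nabla G_0(\bar y)+\sum_k\lambda_k\nabla G_k(\bar y)+\sum_j\mu_j\nabla e_j(\bar y)=0\]
for some $\theta\geqslant0$, $\lambda_k\geqslant0$ and $\mu_j\in\R$, not all zero.
\end{theorem}

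\begin{theorem}[see {\cite[Chapters 6 and 7]{vdD}}]\label{SA}
A semialgebraic family of nonempty sets $X_\varepsilon\subset\R^n$, $\varepsilon>0$, has a semialgebraic selection $x(\varepsilon)\in X_\varepsilon$. A semialgebraic function of $\varepsilon>0$ is $C^2$, and is everywhere positive, everywhere zero or everywhere negative, on some interval $(0,\varepsilon_0)$.
\end{theorem}

\section{Existence results}

Let $T_0,T_1,\dots,T_m$ be arbitrary operators on $\cH$, with $m\geqslant0$. We study the problems
\begin{equation}\label{QP}\tag{QP}
\begin{cases}
\min\ f(x,z):=\frac12T_0[x]+\ell_0(x,z)\\
\text{s.t. }\ g_i(x,z):=\frac12T_i[x]+\ell_i(x,z)\leqslant0,\quad i=1,\dots,m,\\
\qquad (x,z)\in\Delta,
\end{cases}
\end{equation}
where $x\in\cH$, $z\in\R^d$, the $\ell_i$ are affine, and $\Delta\subset\cH\times\R^d$ is a generalized polyhedron. The vector $z$ collects slack variables and other variables that enter linearly. An equality constraint is obtained by listing both $T_i$ and $-T_i$.

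\begin{definition}
The tuple $(T_0;T_1,\dots,T_m)$ has the \emph{Frank--Wolfe property} if, for all $d\geqslant 0$, $\ell_0,\dots,\ell_m$ and $\Delta$, problem \eqref{QP} has a solution whenever it is feasible and $f$ is bounded below on the feasible set.
\end{definition}

The proof works with several objectives at once. A \emph{system} on $\cH$ is a finite list of quadratic functions $h_k$ with Hessians $A_k$, each labelled \emph{soft} ($\sigma_k=1$) or \emph{hard} ($\sigma_k=0$). For $\varepsilon\geqslant0$, an \emph{$\varepsilon$-solution} is a point $x$ with $h_k(x)\leqslant\sigma_k\varepsilon$ for all $k$. The system is \emph{solvable} if it has a $0$-solution. It is \emph{nearly solvable} if it has an $\varepsilon$-solution for every $\varepsilon>0$. Put
\begin{gather*}
\cK=\Big\{\sum_k\lambda_kA_k:\lambda\geqslant0\Big\},\qquad
\cL=\Big\{\sum_k\lambda_kA_k:\lambda\geqslant0,\ \sum_k\lambda_k\sigma_k>0\Big\},\\
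\cS=\operatorname{span}\cK,\qquad N=\bigcap_k\ker A_k .
\end{gather*}
We have $\cL+\cK\subset\cL$. If some member is soft, the relative interior $\ri\cK$ is contained in $\cL$. For a tuple we use the same notation, with $T_0$ soft and $T_1,\dots,T_m$ hard, so that $\cL$ is the set of Lagrangian Hessians.

\medskip
\noindent{\bf Condition (L).} Every $R\in\cL$ is Legendre or has finite positive index.

\smallskip
\noindent{\bf Condition (G).} If $R\in\cL$, $A\in\cK$ and $R[v]=A[v]=0$, then $Av=\kappa Rv$ for some $\kappa\geqslant0$.
\medskip

A system satisfying (L) and (G) is \emph{admissible}. Admissibility is preserved by restriction to a closed affine subspace, and by passing to any system with smaller cones $\cK$ and $\cL$. We call a system \emph{bad} if it is admissible and nearly solvable but not solvable. A bad system has a soft member. The next five lemmas show that bad systems do not exist.

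\begin{lemma}\label{elim}
Given a system $(h_k)$ and linear functionals $\psi_k$ on a vector space $Z$, there is a system $(\tilde h_j)$ with the following properties. Each $\tilde h_j$ is a combination $\sum\lambda_kh_k$ with $\lambda\geqslant0$ and $\sum\lambda_k\psi_k=0$, and its label is $\sum\lambda_k\sigma_k$. A point $x$ is an $\varepsilon$-solution of $(\tilde h_j)$ if and only if some $z\in Z$ satisfies $h_k(x)+\psi_k(z)\leqslant\sigma_k\varepsilon$ for all $k$.
\end{lemma}
\begin{proof}
Take generators of the polyhedral cone $\{\lambda\geqslant0:\sum\lambda_k\psi_k=0\}$, scale them so that $\sum\lambda_k\sigma_k\in\{0,1\}$, and apply the Farkas lemma.
\end{proof}

For $y\in N^\perp$ and $z\in N$, the difference $h_k(y+z)-h_k(y)$ is a linear functional of $z$ alone. So Lemma \ref{elim} turns a bad system on $\cH$ into a bad system on $N^\perp$ whose Hessians are restrictions of elements of $\cK$. We call this \emph{eliminating $N$}.

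\begin{lemma}\label{structure}
Suppose that $\cL\ne\emptyset$ and that {\rm(G)} holds. Then one of the following is true:
\begin{itemize}
\item[\rm(a)] all elements of $\cK$ are positive semidefinite;
\item[\rm(b)] all elements of $\cK$ are negative semidefinite;
\item[\rm(c)] $\cK=\R P$ for a nonzero $P\succeq0$;
\item[\rm(d)] $\cK$ contains an indefinite operator, $0\notin\cL$, and either $\dim\cS\leqslant2$, or $\dim\cS=3$ and $\codim N=2$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose first that every element of $\cK$ is semidefinite and that (a) and (b) fail. Let $A\succeq0$ and $B\preceq0$ be nonzero elements of $\cK$. The positive and the negative semidefinite operators form two closed sets covering the segment $[A,B]$. They must meet on it, so the segment contains $0$. This holds for every such pair, which gives (c).

Otherwise $\ri\cK$ contains an indefinite $R$. It has a zero $v$ with $Rv\ne0$, so (G) excludes $0\in\cL$. Assume that $\dim\cS\geqslant3$, and choose $A\in\cS\setminus\R R$ and $\delta>0$ with $R+tA\in\ri\cK$ for $|t|<\delta$. By (F4), the open set
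\[U=\{x:|R[x]|<\delta|A[x]|\}\]
is nonempty. For $x\in U$ some $R'=R+tA\in\ri\cK$ satisfies $R'[x]=0$. If $B\in\cS$ and $B[x]=0$, then (G), applied to $R'$ and $R'+sB$ with small $s\neq 0$, gives $Bx\in\R R'x$. These $B$ form a hyperplane of $\cS$, so the space $\cS x=\{Bx:B\in\cS\}$ has dimension at most two.

Let $U'$ be the open subset of $U$ on which $\dim\cS x$ is largest. Let $x\in U'$, and let $B\in\cS$ satisfy $Bx=0$. For any $w$ and $s\ne0$ we have $Bw\in\cS(x+sw)$. Hence $Bw\in\cS x$, since otherwise $\dim\cS(x+sw)>\dim\cS x$ for small $s\neq 0$. Also $Bw\perp x$. The space $\cS x\cap x^\perp$ has dimension at most one, because $A[x]\ne0$. So the kernel of the map $B\mapsto Bx$ on $\cS$ has dimension at most one. It follows that $\dim\cS=3$ and that this kernel is spanned by an operator $p_x\otimes p_x$ with $0\ne p_x\perp x$.

Choose three points of $U'$ in turn, each not orthogonal to the vectors $p_x$ already obtained. This gives pairwise nonparallel vectors $p_1,p_2,p_3$. The operators $p_j\otimes p_j$ are linearly independent, so they form a basis of $\cS$. For $x\in U'$ orthogonal to no $p_j$ we get $\cS x=\operatorname{span}\{p_1,p_2,p_3\}$. This span is therefore a plane, and $N$ is its orthogonal complement.
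\end{proof}

\begin{lemma}\label{concave}
A nearly solvable system of concave quadratic functions on $\R^n$ is solvable.
\end{lemma}
\begin{proof}
Some closed orthant contains $\varepsilon$-solutions for all $\varepsilon>0$. After changing signs of coordinates, we may add the hard members $-x_1,\dots,-x_n$. Let $\rho(\varepsilon)$ be the minimum of $\sum_jx_j$ over the $\varepsilon$-solutions. By Theorem \ref{SA}, on some interval $(0,\varepsilon_0)$ there is a $C^2$ curve of minimizers $x(\varepsilon)$ along which each inequality $h_k\leqslant\sigma_k\varepsilon$ is always tight or always strict. For a tight one, differentiation gives $\langle\nabla h_k(x(\varepsilon)),x'(\varepsilon)\rangle=\sigma_k$, and concavity gives
\[h_k(x(\varepsilon)+tx'(\varepsilon))\leqslant\sigma_k(\varepsilon+t).\]
For the strict ones the same inequality holds for small $|t|$ by continuity. Thus $\rho(\varepsilon+t)\leqslant\rho(\varepsilon)+t\rho'(\varepsilon)$ for small $|t|$, so $\rho''\leqslant0$. A concave function on a bounded interval is bounded above. Hence $x(\varepsilon)$ is bounded, and any cluster point as $\varepsilon\to0$ is a $0$-solution.
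\end{proof}

Suppose that bad systems exist, and let $r$ be the least value of $\dim\cS$ among them, over all Hilbert spaces. A bad system with $\dim\cS=r$ is \emph{minimal}. A minimal system has the following properties.
\begin{itemize}
\item[(M1)] Any subsystem whose Hessians do not span $\cS$ is solvable.
\item[(M2)] If its restriction to a closed affine subspace is nearly solvable, then the restriction is minimal. In particular, compression is injective on $\cS$.
\item[(M3)] Eliminating $N$ gives a minimal system whose Hessians span $\cS|_{N^\perp}$, and so have trivial common kernel.
\end{itemize}
Call a system \emph{regular} if all elements of $\ri\cK$ are Legendre.

\begin{lemma}\label{regular}
If there is a bad system, there is a regular minimal one.
\end{lemma}
\begin{proof}
Take a minimal system with $N=\{0\}$. We may assume that $\dim\cH=\infty$ and that some $R\in\ri\cK$ is not Legendre. By (L), $R$ has finite positive index. We shall repeatedly use the identity
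\begin{equation}\label{shift}
h_k(x+w)=h_k(x)+\tfrac12A_k[w]\quad\text{for }w\in W_x:=\{\nabla h_k(x):k\}^\perp .
\end{equation}
The subspace $W_x$ is cofinite.

Suppose that all the $A_k$ have finite positive index. Since $N=\{0\}$, some of them have infinite rank. By (M1), the members with Hessians of finite rank have a common $0$-solution $x$. Choose a cofinite $V\subset W_x$ on which all $A_k[\cdot]\leqslant0$. The form of an operator of infinite rank cannot vanish identically on $V$, so there is $w\in V$ at which all these forms are negative. Then $x+sw$ is a $0$-solution for large $s$, a contradiction.

Hence some Hessian $A$ does not have finite positive index. This rules out case (b) of Lemma \ref{structure}. It also rules out (a), because $R-\delta A\in\cK$ for small $\delta>0$, and it shows that $\cK$ is not a ray. As $\codim N=\infty$, two possibilities remain. Either (c) holds, or $\dim\cS=2$ and $0\notin\cL$. In the latter case $\cK\ne\cS$, so $\cK$ lies in a closed half-plane of $\cS$.

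\emph{Case 1: $\cK$ contains a Legendre operator $R'$.} Let $C$ be the non-Legendre point of $[R,R']$ nearest to $R'$. Then $C\in\ri\cK$, so $C$ has finite positive index, and $C$ is compact by (F2). In case (c) we have $C=0$, and we put $P=R'$. In the other case $C$ is interior to the half-plane, and $C,R'$ are independent. The boundary line of the half-plane is then spanned by an operator $P=R'+tC$. In both cases $P$ is Legendre and
\[A_k=a_kC+b_kP\quad\text{with }a_k\geqslant0 .\]
Use Lemma \ref{elim} to eliminate the real variable $\tau$ from
\[h_k(x)+b_k\tau\leqslant\sigma_k\varepsilon\quad\text{for all }k,\qquad-\tau\leqslant0 .\]
The resulting system is admissible and nearly solvable, and its Hessians have the form $aC+bP$ with $b\geqslant0$. It is not solvable. Indeed, let $(x,\tau)$ satisfy these inequalities with $\varepsilon=0$. Choose $w\in W_x$ with $C[w]\leqslant0$ and $P[w]=2\tau$. By \eqref{shift}, $x+w$ would solve the original system. So the new system is bad, and by minimality its Hessians span $\cS$. The relative interior of its cone therefore consists of operators $aC+bP$ with $b>0$. These are Legendre, as required.

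\emph{Case 2: $\cK$ contains no Legendre operator.} We derive a contradiction. All elements of $\cL$ now have finite positive index, so $A\notin\cL$. Thus (c) fails, and $A$ lies on the boundary of the two-dimensional cone $\cK$. Hence
\[A_k=a_kR+b_kA\quad\text{with }a_k\geqslant0 .\]
The members with $a_k=0$ are hard, since $bA\in\cL$ would imply $A\in\cL$. We claim that there are $x$ and $\tau>0$ with
\begin{equation}\label{room}
h_k(x)+b_k\tau\leqslant0\quad\text{whenever }a_k=0 .
\end{equation}
Take $\varepsilon_n$-solutions $x_n$, with $\varepsilon_n\to0$, such that the set $J=\{k:a_k=0,\ h_k(x_n)=0\}$ does not depend on $n$. If $b_k=0$ for all $k\in J$, take $x=x_1$ and $\tau$ small. Otherwise, let $M$ be the closed affine hull of the $x_n$. An affine function vanishing at all the $x_n$ vanishes on $M$. So there is one quadratic function $h$ on $M$, vanishing at the $x_n$, with $h_k|_M=b_kh$ for all $k\in J$. Its Hessian is the compression of $A$, which is nonzero by (M2). The gradient of $h$ is thus a nonconstant affine map on $M$, and it is nonzero at some $x_n$. Choose $x\in M$ with $h(x)<0$ sufficiently close to this point, and put $\tau=-h(x)$. Then \eqref{room} holds with equality for $k\in J$, and by continuity for the other $k$.

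For $\delta>0$ the operator $A+\delta R\in\cL$ has finite positive index, whereas $A$ does not. So there is $w\in W_x$ with $A[w]=2\tau$ and $R[w]\leqslant-2\tau/\delta$. By \eqref{shift},
\[h_k(x+w)\leqslant h_k(x)+b_k\tau-a_k\tau/\delta .\]
For small $\delta$ this is nonpositive for all $k$, a contradiction.
\end{proof}

\begin{lemma}\label{core}
Every admissible, nearly solvable system is solvable.
\end{lemma}
\begin{proof}
Suppose not. Among the regular minimal systems choose one for which
\[\nu=\min\{\nu(R):R\in\cS,\ R\text{ Legendre}\}\]
is least, and call such systems \emph{extremal}. An extremal system has $N=\{0\}$. Otherwise, eliminating $N$ would give a subcone of full dimension by (M3), hence a regular minimal system, and it would lower $\nu$. By (M2) and (F3), a restriction of an extremal system to a closed affine subspace is extremal if it is nearly solvable. By (F2), all members of a regular system are weakly lower semicontinuous.

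\emph{Step 1: an asymptotic direction.} Let $F$ be the set where all hard members are nonpositive, and let $\varphi$ be the maximum of the soft members. Then $\varphi>0$ on $F$ and $\inf_F\varphi=0$. Take $\eta_n\downarrow0$, and let $x_n$ minimize $\varphi+\eta_n\|\cdot\|^2$ on $F$. Such points exist by weak lower semicontinuity and coercivity. We have
\begin{equation}\label{tik}
\varphi(x_n)\to0,\qquad\eta_n\|x_n\|^2\to0,\qquad\|x_n\|\to\infty .
\end{equation}
The first two limits hold because the minimum values tend to $0$. The third holds because a weak cluster point would be a $0$-solution.

Call $k$ \emph{active} if $h_k(x_n)=\sigma_k\varphi(x_n)$. After passing to a subsequence, the active set does not depend on $n$, and it contains a soft index. Restrict the system to the closed affine hull of the $x_n$, and move the origin to the point of least norm of this hull. On the hull this changes $\|\cdot\|^2$ by a constant. So the system is still extremal, the $x_n$ are still minimizers, and \eqref{tik} still holds. We continue to write $\cH$ for the space. We have gained the following property:
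\begin{itemize}
\item[$(*)$] a linear combination of active hard members with zero Hessian is identically zero.
\end{itemize}

Passing to a further subsequence, let $v_n=x_n/\|x_n\|\rightharpoonup v$. Dividing $h_k(x_n)\leqslant\sigma_k\varphi(x_n)$ by $\|x_n\|^2$, we obtain
\[A[v]\leqslant\limsup_n A[v_n]\leqslant0\quad\text{for all }A\in\cK .\]
If $v=0$, a Legendre $A\in\cK$ would satisfy $A[v_n]\to0$ and force $v_n\to0$. So $v\ne0$.

Apply Lemma \ref{structure}. In cases (a) and (c) we get $v\in N$, which is impossible. In case (b), $\cH$ is finite-dimensional by (F3), and Lemma \ref{concave} gives a contradiction. So $0\notin\cL$, and $r\leqslant2$ or $\dim\cH=2$. In either event the space
\[\cS_v=\{A\in\cS:Av=0\}\]
has dimension at most one. For $r\leqslant 2$ this is because $v\notin N$.

\emph{Step 2: a function constant along $v$.} We find a linear combination $h$ of active members, with Hessian $B\ne0$, such that
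\begin{equation}\label{inv}
h(x+sv)=h(x)\quad\text{for all }x\in\cH,\ s\in\R .
\end{equation}
Let $\Gamma$ be the convex cone generated by the active hard members, and let $e_1,\dots,e_q$ be a basis of the linear space $E=\Gamma\cap(-\Gamma)$. Let $I$ consist of the active soft indices and the active hard indices with $h_k\notin E$. Then $(x_n,\varphi(x_n))$ is a local minimizer of $u+\eta_n\|x\|^2$ subject to
\[h_k(x)\leqslant\sigma_ku\quad(k\in I),\qquad e_j(x)=0\quad(j=1,\dots,q).\]
In Theorem \ref{FJ}, differentiation in $u$ shows that the multiplier of the objective is $\theta_n=\sum\lambda^n_k\sigma_k$. So we obtain functions
\[h^n=\sum_{k\in I}\lambda_k^nh_k+\sum_j\mu_j^ne_j,\qquad\lambda^n\geqslant0,\quad\sum_k\lambda_k^n+\sum_j|\mu_j^n|=1,\]
with $\nabla h^n(x_n)=-2\theta_n\eta_nx_n$ and $0\leqslant\theta_n\leqslant1$. By \eqref{tik}, $\nabla h^n(x_n)\to0$ and $h^n(x_n)\to0$. Pass to a subsequence along which $(\lambda^n,\mu^n)\to(\lambda,\mu)\neq 0$. Let $h$ be the corresponding combination and $B$ its Hessian.

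Suppose that $B=0$. Since $E\subset\Gamma$ and $0\notin\cL$, we have $\lambda_k=0$ for the soft $k$. Then $h=0$ by $(*)$. If $\lambda_k>0$ for some $k\in I$, this gives $-h_k\in\Gamma$, so $h_k\in E$, contrary to the definition of $I$. Hence $\lambda=0$, and then $\mu=0$, which is impossible. So $B\ne0$.

Write $h^n(x)=\frac12B_n[x]+\langle c_n,x\rangle+\alpha_n$, with $(B_n,c_n,\alpha_n)\to(B,c,\alpha)$. Dividing $B_nx_n+c_n\to0$ by $\|x_n\|$ gives $Bv=0$. Dividing the identity
\[\langle\nabla h^n(x_n),x_n\rangle=2h^n(x_n)-\langle c_n,x_n\rangle-2\alpha_n\]
by $\|x_n\|$ gives $\langle c,v\rangle=0$. This proves \eqref{inv}. Moreover $h(x_n)\to0$ and $\cS_v=\R B$. Since $N=\{0\}$, we also have $r\geqslant2$.

\emph{Step 3: the contradiction.} Call $k$ \emph{critical} if $A_k[v]=0$. For any other $k$ we have $A_k[v]<0$, so $h_k(x+sv)\to-\infty$ as $s\to+\infty$ for every $x$. We shall use the following remark. If $\ell$ is affine and $\limsup\ell(x_n)\leqslant0$, then the slope of $\ell$ along $v$ is nonpositive, and the slope is zero if $\ell(x_n)\to0$. This follows on dividing by $\|x_n\|$.

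Suppose first that $A_kv=0$ for all critical $k$. Then $h_k=\beta_kh+\ell_k$ for these $k$, with $\ell_k$ affine and $\limsup_n\ell_k(x_n)\leqslant0$. So the critical members are nonincreasing along $v$. Their Hessians lie in $\R B$, so by (M1) they have a common $0$-solution $x$. For large $s$ the point $x+sv$ solves the whole system, a contradiction.

Hence some critical Hessian $A$ has $Av\ne0$. Every active index is then critical. If $r=2$, this is because $A$ and $B$ span $\cS$. If $\dim\cH=2$, it is because $v_n\to v$ in norm and $h_k(x_n)\to0$ for active $k$.

Let $g$ be an active soft member, with Hessian $R$. By (G), $A_kv=\kappa_kRv$ with $\kappa_k\geqslant0$ for every critical $k$. In particular $Rv\ne0$. If $k$ is critical and soft, then (G) with the roles of $R$ and $A_k$ exchanged gives $\kappa_k>0$. Since $A_k-\kappa_kR\in\cS_v=\R B$, we can write
\[h_k=\kappa_kg+\beta_kh+\ell_k\]
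with $\ell_k$ affine. Here $\limsup_n\ell_k(x_n)\leqslant0$, and $\ell_k(x_n)\to0$ if $k$ is active. Fix $n$ with $\langle x_n,v\rangle>0$, and put $\rho=\langle\nabla g(x_n),v\rangle$. By \eqref{inv} and the remark above, every critical $k$ satisfies
\[h_k(x_n+sv)=h_k(x_n)+s(\kappa_k\rho+\xi_k)\quad\text{for all }s\in\R,\]
where $\xi_k\leqslant0$, and $\xi_k=0$ if $k$ is active.

If $\rho<0$, let $s\to+\infty$. No critical member increases, and all soft members and all noncritical members tend to $-\infty$. So the system is solvable, a contradiction. If $\rho\geqslant0$, take $s<0$ close to $0$. No active member increases, and the inactive inequalities remain strict. So $x_n+sv\in F$ and $\varphi(x_n+sv)\leqslant\varphi(x_n)$, while $\|x_n+sv\|<\|x_n\|$. This contradicts the choice of $x_n$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Characterization of the Frank--Wolfe property]\label{main}
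A tuple $(T_0;T_1,\dots,T_m)$ of operators on a real Hilbert space has the Frank--Wolfe property if and only if it satisfies {\rm(L)} and {\rm(G)}.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let \eqref{QP} have the finite value $f^*$. The operators $T_i\oplus0$ on $\cH\times\R^d$ also satisfy (L) and (G). Consider the system with the soft member $f-f^*$, whose hard members are the $g_i$ and the affine functions giving the half-spaces of $\Delta$. Restrict it to the closed affine subspace in the description of $\Delta$. It is admissible and nearly solvable. By Lemma \ref{core} it has a $0$-solution, and this point solves \eqref{QP}.

\emph{Necessity of {\rm(L)}.} Suppose that $R=T_0+\sum_{i\geqslant1}\lambda_iT_i$, with $\lambda_i\geqslant0$, is neither Legendre nor of finite positive index. Let $\delta>0$. Every cofinite subspace contains a unit vector with $R[\cdot]>0$ and one with $R[\cdot]<\delta$. Its unit sphere is connected, so it contains one with $0<R[\cdot]\leqslant\delta$. We can therefore choose orthonormal vectors $u_n$ with
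\[\langle Ru_j,u_n\rangle=0\quad(j<n),\qquad 0<t_n:=R[u_n]\leqslant2^{-n}.\]
Let $V$ be their closed span and put $c=\sum t_nu_n$. Minimize $\frac12T_0[x]-\langle c,x\rangle+\sum\lambda_iz_i$ subject to $x\in V$ and $\frac12T_i[x]\leqslant z_i$ for $i=1,\dots,m$. For fixed $x$ the minimum over $z$ is
\[\tfrac12\sum_nt_n(\langle x,u_n\rangle-1)^2-\tfrac12\sum_nt_n .\]
The infimum is $-\frac12\sum t_n$, and it is not attained.

\emph{Necessity of {\rm(G)}.} Let $R=\sum\lambda_iT_i$ and $A=\sum\mu_iT_i$, with $\lambda,\mu\geqslant0$ and $\lambda_0=1$. Suppose that $R[v]=A[v]=0$ but $Av\notin\R_+Rv$. By separation there is $w$ with
\[\rho:=\langle Rv,w\rangle\geqslant0,\qquad\langle Av,w\rangle=-1 .\]
The vectors $v$ and $w$ are independent. Take $d=1$ and $\Delta=\{(sv+uw,z):s,z\in\R,\ 0\leqslant u\leqslant1\}$. On $\Delta$, for $i=0,\dots,m$, put
\begin{align*}
q_i&=\tfrac12T_i[x]-T_i[v]z-\langle T_iv,w\rangle\\
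&=T_i[v]\big(\tfrac12s^2-z\big)+\langle T_iv,w\rangle(su-1)+\tfrac12T_i[w]u^2 .
\end{align*}
Let $g_i=q_i-\gamma u$ for $i\geqslant1$, where $\gamma=\max_i|T_i[w]|$, and let $f=q_0+\gamma'u$ with $\gamma'>0$ to be chosen. The points with $su=1$ and $z=\frac12s^2$ are feasible, and along them $f\to0$ as $u\to0$.

Suppose that a feasible point has $f\leqslant0$. Combining $f,g_1,\dots,g_m$ with the weights $\lambda$ and then $\mu$, we get
\[\rho(su-1)+(\gamma'-\gamma_1)u\leqslant0,\qquad-(su-1)-\gamma_2u\leqslant0,\]
with constants $\gamma_1,\gamma_2$ that do not depend on $\gamma'$. Choose $\gamma'>\gamma_1+\rho\gamma_2$. Adding $\rho$ times the second inequality to the first gives $u=0$. The second inequality then reads $1\leqslant0$. So $f>0$ on the feasible set, and the infimum $0$ is not attained.
\end{proof}

\begin{remark}\label{plain}
When (G) fails, the counterexample has only three variables, and it can often be placed in a narrower model.

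(i) If $N\ne\{0\}$, no variable $z$ is needed. Replace $v$ and $w$ by their projections onto $N^\perp$, and let $z$ be the coordinate along a nonzero vector of $N$.

(ii) If each $T_i[\cdot]$ is nonnegative on a cofinite subspace, finitely many linear constraints suffice. Let $Y\subset\cH$ be the subspace, of dimension two or three, used in the counterexample. Choose a cofinite $V$, orthogonal to $Y$ and to all $T_iY$, on which all $T_i[\cdot]\geqslant0$. Replace $Y$ by $Y\oplus V$, extending the linear terms by zero on $V$. A component in $V$ cannot decrease $f$ or any $g_i$.

In particular, let $T_0,\dots,T_m$ be symmetric matrices with a common null vector. Then (G) is necessary and sufficient for attainment in all problems on $\R^n$ with these Hessians, arbitrary linear terms and arbitrary polyhedral constraints.
\end{remark}

The next theorem lists the tuples that satisfy (G).

\begin{theorem}[The four classes]\label{list}
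Each of the following conditions implies {\rm(G)}:
\begin{itemize}
\item[\rm(i)] $T_0,\dots,T_m$ are all positive semidefinite;
\item[\rm(ii)] $T_0,\dots,T_m$ are all negative semidefinite;
\item[\rm(iii)] $T_1,\dots,T_m\in\R_+T_0+\R P$ for some $P\succeq0$;
\item[\rm(iv)] $T_1,\dots,T_m\in\R_+T_0+\R P$ for some operator $P$ such that $T_0[v]=P[v]=0$ implies $T_0v=Pv=0$.
\end{itemize}
Conversely, if {\rm(G)} holds and $\codim N\ne2$, then one of {\rm(i)--(iv)} holds.
\end{theorem}
\begin{proof}
Let $R\in\cL$, $A\in\cK$ and $R[v]=A[v]=0$. In cases (i) and (ii), $Av=0$. In cases (iii) and (iv), $R=aT_0+bP$ with $a>0$, so $A=\kappa R+\beta P$ with $\kappa\geqslant0$. If $\beta\ne0$, then $P[v]=T_0[v]=0$, and hence $Pv=0$. Thus $Av=\kappa Rv$.

For the converse apply Lemma \ref{structure}. Cases (a), (b) and (c) give (i), (ii) and (iii). In case (d) with $\dim\cS=1$, the cone $\cK$ is the ray through $T_0$, and (iii) holds with $P=0$. Let $\dim\cS=2$ and $0\notin\cL$.

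Suppose that all common zeros of the forms in $\cS$ belong to $N$. Since $-T_0$ is not a nonnegative combination of $T_1,\dots,T_m$, some linear functional on $\cS$ is positive at $T_0$ and nonnegative at every $T_i$. If $P$ spans its kernel, then (iv) holds.

Otherwise let $v\notin N$ be a common zero. By (G), $T_iv=a_iT_0v$ with $a_i\geqslant0$, and so $T_0v\ne0$. The operators in $\cS$ that annihilate $v$ form a line $\R P$, and $T_i-a_iT_0\in\R P$. It remains to show that $P$ is semidefinite. If it is not, (F4) gives $w$ with $P[w]=0$, $Pw\ne0$ and $\langle T_0v,w\rangle\ne0$. For a suitable $s$, the vector $x=w+sv$ satisfies $T_0[x]=P[x]=0$. By (G), $Pw=Px$ is a multiple of $T_0x$. But $\langle Pw,v\rangle=0$, while $\langle T_0x,v\rangle=\langle T_0v,w\rangle\ne0$. Hence $Pw=0$, a contradiction.
\end{proof}

We turn to consequences. The first is the exact form of \cite[Theorem 3.128]{BS}.

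\begin{corollary}
All quadratic functions with Hessian $T_0$ attain their finite infima on all generalized polyhedra in $\cH$ if and only if $T_0$ is Legendre or has finite positive index.
\end{corollary}
\begin{proof}
For $m=0$, condition (G) is automatic, and the counterexample for (L) has $d=0$.
\end{proof}

The second concerns the two settings of \cite{DT}.

\begin{corollary}\label{convexcons}
Let $T_1,\dots,T_m\succeq0$. Suppose that $T_0$ is Legendre, or that all the $T_i$ have finite rank. Then the tuple has the Frank--Wolfe property if and only if either $T_0\succeq0$, or there is $P\succeq0$ such that
\[T_i=a_iT_0+b_iP\quad\text{with }a_i,b_i\geqslant0,\qquad i=1,\dots,m .\]
\end{corollary}
\begin{proof}
Condition (L) is automatic, so sufficiency follows from Theorems \ref{main} and \ref{list}. Conversely, assume (G) and let $T_0\not\succeq0$. If $T_1,\dots,T_m$ lie on one ray, take $P$ on that ray. If they do not, we are in case (d) of Lemma \ref{structure} with $\dim\cS\geqslant2$.

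Let $\dim\cS=2$. The cone generated by $T_1,\dots,T_m$ is pointed and contains neither $T_0$ nor $-T_0$. It therefore lies on one side of the line $\R T_0$. Take for $P$ the nonzero $T_i$ that makes the largest angle with $T_0$ in the plane $\cS$.

Let $\dim\cS=3$. Then $\cS$ is the space of all symmetric operators on the plane $N^\perp$, where $\sum_{i\geqslant1}T_i$ is positive definite. So the interior of $\cK$ contains both definite and indefinite operators. By convexity it contains an $R$ with $Rv=0$ for some nonzero $v\in N^\perp$. Condition (G), applied to $R$ and $R+sB$ with small $s\neq 0$, then gives $Bv=0$ for every $B\in\cS$ with $B[v]=0$. This is false, so the case does not occur.
\end{proof}

In particular, Condition (A) can be dropped from both Frank--Wolfe-type theorems of \cite{DT} when only one constraint is nonlinear, as asked there. By Remark \ref{plain}, if $N\ne\{0\}$, the criterion of Corollary \ref{convexcons} remains necessary for the problems of \cite{DT}, which have $d=0$ and finitely many constraints.

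\begin{corollary}
Let $\dim\cH<\infty$. The tuple $(T_0;T_1,\dots,T_m)$ has the Frank--Wolfe property for every $T_0$ if and only if $T_1,\dots,T_m$ are real multiples, of either sign, of one positive semidefinite operator.
\end{corollary}
\begin{proof}
Sufficiency is class (iii). For necessity take $T_0=-\sum_{i\geqslant1}T_i$. Then $0\in\cL$ and $\cK=\cS$, so Lemma \ref{structure} leaves only $\cK=\{0\}$ or case (c).
\end{proof}

\begin{corollary}
In any Hilbert space, the Frank--Wolfe property holds if all the $T_i$ are negative semidefinite. It also holds if $T_0$ is Legendre and $T_1,\dots,T_m\in\R_+T_0+\R P$ with $P$ compact, provided that $P\succeq0$ or that $T_0$ is positive definite.
\end{corollary}
\begin{proof}
In the first case all Lagrangian Hessians have finite positive index, and in the second they are Legendre. Condition (G) follows from Theorem \ref{list}.
\end{proof}

The following example shows how the answer depends on the objective when the constraints are fixed.

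\begin{example}
On $\R^2$ let $T_1[x]=x_1^2$ and $T_2[x]=x_2^2$.

For $T_0[x]=-2x_1x_2$, condition (G) fails with $R=T_0+2T_1$, $A=T_0+2T_2$ and $v=(1,1)$, since $Av=-Rv\ne0$. This explains the example of Belousov and Klatte \cite{BK}: the infimum of $2z-2x_1x_2$ subject to $x_1^2\leqslant z$ and $x_2^2\leqslant z+1$ is not attained. For $T_0[x]=-x_2^2$ the condition fails too, because $0\in\cL$ and $T_0+T_1$ is indefinite.

For $T_0[x]=x_1^2-x_2^2$, however, $T_1=T_0+T_2$, and Corollary \ref{convexcons} applies. The same is true for $x_1\in\ell^2$ and $x_2\in\R^p$. Thus
\[\min\big\{\|x_1\|^2-\|x_2\|^2+\ell_0(x,z):\ \|x_1\|^2\leqslant z_1,\ \|x_2\|^2\leqslant z_2,\ (x,z)\in\Delta\big\}\]
has a solution whenever its value is finite. The objective is nonconvex, there are two nonlinear constraints, and Condition (A) of \cite{DT} fails already when $\Delta$ is the whole space.
\end{example}

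The restriction $\codim N\ne2$ cannot be removed from Theorem \ref{list}.

\begin{example}
On $\R^2$ let $T_0[x]=x_1x_2$, $T_1[x]=x_1x_2+x_1^2$ and $T_2[x]=x_1x_2+x_2^2$. These forms are indefinite and linearly independent, so none of (i)--(iv) holds. Every $R\in\cL$ is indefinite, because $(\lambda_0+\lambda_1+\lambda_2)^2>4\lambda_1\lambda_2$ when $\lambda_0>0$. Let $A\in\cK$ and $R[v]=A[v]=0$ with $v\ne0$. Both $Av$ and $Rv\ne0$ are orthogonal to $v$, so $Av=\kappa Rv$ for some real $\kappa$. If $\kappa<0$, then $A-\kappa R\in\cL$ would be singular, hence not indefinite. So (G) holds, and the tuple has the Frank--Wolfe property.
\end{example}

\section{Conclusions}

We have characterized the Hessians for which the Frank--Wolfe theorem holds under finitely many quadratic constraints, convex or not, in a Hilbert space of any dimension. Condition (L) contains all that is specific to infinite dimensions. Condition (G) is algebraic and can be checked on two-dimensional subspaces. Apart from tuples that depend on only two variables, it leaves the convex programs, the concave programs and two families of pencils.

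Two narrower models are not completely settled here. First, suppose that $\Delta$ must be given by finitely many inequalities. Then (L) is no longer necessary: by Lemma \ref{elim} it is enough to require it on $N^\perp$. What is the exact condition in this model when the operators have infinite negative index? Second, suppose that $d=0$ and $N=\{0\}$, so that no variable enters linearly. Further tuples then guarantee attainment, for instance all those in $\R^n$ with a positive definite constraint Hessian. It would be interesting to classify these too.

\begin{thebibliography}{99}
\bibitem{AZ} A. A. Ahmadi, J. Zhang, On the complexity of testing attainment of the optimal value in nonlinear optimization, Math. Program. 184 (2020), 221--241.
\bibitem{BK} E. G. Belousov, D. Klatte, A Frank--Wolfe type theorem for convex polynomial programs, Comput. Optim. Appl. 22 (2002), 37--48.
\bibitem{BT} D. P. Bertsekas, P. Tseng, Set intersection theorems and existence of optimal solutions, Math. Program. 110 (2007), 287--314.
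\bibitem{BS} J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.
\bibitem{BrS} M. Bre\v sar, P. \v Semrl, On locally linearly dependent operators and derivations, Trans. Amer. Math. Soc. 351 (1999), 1257--1275.
\bibitem{DS} A. Del Pia, B. Sommerfeld, Frank--Wolfe theorems for mixed integer quadratic optimization, arXiv:2611.15055.
\bibitem{DT} V. V. Dong, N. N. Tam, On the solution existence of nonconvex quadratic programming problems in Hilbert spaces, arXiv:1604.04841.
\bibitem{DTconvex} V. V. Dong, N. N. Tam, On the solution existence of convex quadratic programming problems in Hilbert spaces, Taiwanese J. Math. 20 (2016), 1417--1436.
\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
\bibitem{FW} M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956), 95--110.
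\bibitem{GMM} S. Gonzalez Zerbo, A. Maestripieri, F. Mart\'inez Per\'ia, Quadratic programming with one quadratic constraint in Hilbert spaces, arXiv:2303.05204.
\bibitem{Hestenes} M. R. Hestenes, Applications of the theory of quadratic forms in Hilbert space to the calculus of variations, Pacific J. Math. 1 (1951), 525--581.
\bibitem{HJ} R. J. Hillestad, S. E. Jacobsen, Reverse convex programming, Appl. Math. Optim. 6 (1980), 63--78.
\bibitem{HLS} Y. Hsia, G.-X. Lin, R.-L. Sheu, A revisit to quadratic programming with one inequality quadratic constraint via matrix pencil, Pac. J. Optim. 10 (2014), 461--481.
\bibitem{IT} A. D. Ioffe, V. M. Tihomirov, Theory of Extremal Problems, North-Holland, 1979.
\bibitem{LLP} J. H. Lee, X. Li, T.-S. Pham, An extension of the Frank--Wolfe theorem, arXiv:2612.08692.
\bibitem{LZ} Z.-Q. Luo, S. Zhang, On extensions of the Frank--Wolfe theorems, Comput. Optim. Appl. 13 (1999), 87--110.
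\bibitem{MNS} J. E. Mart\'inez-Legaz, D. Noll, W. Sosa, Non-polyhedral extensions of the Frank and Wolfe theorem, in: Splitting Algorithms, Modern Operator Theory, and Applications, Springer, 2019, 309--329.
\bibitem{Terlaky} T. Terlaky, On $l_p$ programming, European J. Oper. Res. 22 (1985), 70--100.
\end{thebibliography}
\end{document}
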